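# The Spectrum of Averaged Spline Interpolation and the Detection Limits of a Mean Curve Test with Few Visits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xiong, Yuan, Fang, Wu and Tan estimate and compare mean curves by averaging spline interpolants, assuming that the gaps between visits vanish. We study what this method can do without that assumption. With $m\ge r+1$ independent visits, the expected natural spline interpolation of degree $2r-1$ is an average of orthogonal projections. For fixed $m$ and every bounded visit density, its eigenvalues satisfy
$$\lambda_j\sim\frac{2^r(2r-1)}{r\pi^2}\,m(m-1)\cdots(m-r)\,\frac{\log j}{j^{r+1}} .$$
For densities also bounded below, we find their order uniformly in $m$ and $j$. If two groups share such a density and their Sobolev curves are observed without error, the two-sample test is consistent against every fixed alternative, and we find its exact separation rate in Sobolev norms of order above $(r-1)/2$. For cubic splines and fixed $m$, the test misses alternatives in the unit ball of $H^2$ at $L_2$ distance of order $(N\log^2N)^{-1/5}$, where $N$ is the effective sample size. For Lipschitz densities, this is sharp up to logarithms.

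**Keywords:** functional data; expected projection; spline interpolation; eigenvalue asymptotics; detection boundary

**MSC:** 62G10; 62R10; 41A15

## 1. Introduction

Longitudinal measurements are often converted into curves, one subject at a time, before a functional method is applied. Ref. [2] gave conditions under which this step is asymptotically negligible, and Ref. [3] examined its effect on two-sample tests. Ref. [4] found minimax rates for the mean and discussed the weakness of two-step estimators under sparse sampling. Ref. [5] treated kernel tests on curves interpolated from increasingly fine grids. Tests designed for few visits usually pool the measurements instead [6,7].

Xiong et al. [1] interpolate each subject by a cubic spline and work in a reproducing kernel Hilbert space (RKHS) with penalty $\int(\mu'')^2$. Their estimator is a slightly shrunken average of the interpolants. Their two-sample statistic is the scaled squared $L_2$ distance between two such averages. The theory requires the largest gap between visits to tend to zero, whereas the motivating growth study has 3 to 10 visits per subject. We ask how far the results extend when the gaps do not vanish.

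The average then converges to $A\mu$, the expected interpolant of the mean curve $\mu$. If both groups follow the same visit law, the bias cancels under the null hypothesis. Power depends on how strongly $A$ attenuates a difference of means. Natural spline interpolation is an orthogonal projection for the RKHS penalty, so this is a question about the spectrum of an expected projection.

The closest work concerns expected projections under other sampling laws. For determinantal sampling, Ref. [8] obtained an exact ridge formula, with eigenvalues $\kappa_j/(\kappa_j+\kappa)$. Here, the $\kappa_j$ are the kernel eigenvalues, and $\kappa$ is fixed by the expected number of points. Ref. [9] analyzed kernel interpolation under continuous volume sampling, and Ref. [10] proved spectral bounds of ridge form for Gaussian and sub-Gaussian sketches. The same expression is used as an approximation for independent points in [11]. For Sobolev kernels of order $r$, it has order $\min\{1,(m/j)^{2r}\}$. Sharp results for independent points, such as [12], concern the recovery error. To our knowledge, the small eigenvalues have not been determined in that case.

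For independent visits with a density bounded above and below, we prove that their order is
$$(m/j)^{r+1}\log(ej/m),\qquad j\ge m .$$
Thus, the ridge formula has the wrong tail exponent for every $r\ge2$. For fixed $m$, we also find the leading constant, which does not depend on the visit density. These results give a lower bound for the separation rate of the test of [1]. For curves observed without error and a common visit law, we match it in Sobolev norms of order above $(r-1)/2$. We match it in $L_2$, up to logarithms, for cubic splines, fixed $m$ and a Lipschitz density.

The proofs use de Boor's stability theorem for B-splines (see [13]), the perturbation approach to eigenvalue asymptotics of Birman and Solomyak [14], and Savaré's variational regularity argument [15]. Section 2 studies the limit of the estimator, and Section 3 treats the test. Section 4 evaluates the formulas, Section 5 concludes, and Appendix A contains the proofs.

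## 2. Mean Curve Estimation via Interpolation

Fix an integer $r\ge1$ and put $p=r+1$. The setting of [1] is $r=2$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$, and $\|\cdot\|_\nu$ for the norm of the Sobolev space $H^\nu[0,1]$. Each subject has a curve $Y$ with mean $\mu$ and $m\ge p$ distinct visit times $U=(U_1,\dots,U_m)$ in $[0,1]$. Subjects are i.i.d. We use the following conditions.

**(C1).** The $U_j$ are i.i.d. with a density $f\le b_1<\infty$.

**(C2).** $f\ge b_0>0$ on $[0,1]$.

**(C3).** $Y$ is independent of $U$, $E\|Y\|_r^2\le M$, and the values $Y(U_j)$ are observed exactly.

Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $r,b_0,b_1$ and the Sobolev orders involved.

Let $S_Ux$ minimize $\|y^{(r)}\|$ among all $y\in H^r$ that agree with $x$ at the visits. This is the natural interpolating spline of degree $2r-1$. The constraints on $y^{(r)}$ prescribe $m-r$ divided differences, so
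$$(S_Ux)^{(r)}=P_Ux^{(r)},$$
where $P_U$ is the orthogonal projection onto the span of the $m-r$ B-splines of order $r$ with consecutive knots in $U$. Since $x-S_Ux$ has at least $r$ zeros, Rolle's theorem gives
$$\|S_Ux\|_r\le C\|x\|_r\quad\text{for every }U. \tag{1}$$
Define
$$Ax=E\,S_Ux,\qquad \Pi=E\,P_U,\qquad\text{so that}\quad (Ax)^{(r)}=\Pi x^{(r)} .$$
The operator $A$ fixes polynomials of degree below $r$, and $\Pi$ represents its action modulo these polynomials. We have $0\le\Pi\le I$ and $\operatorname{tr}\Pi=m-r$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Pi$.

Under (C3), for fixed $m$, the average $\bar Y_n$ of $n$ interpolated curves converges almost surely to $A\mu$. The estimator in Equation (9) of [1] differs from $\bar Y_n$ by a term of the order of the smoothing parameter. This term is $o_p(n^{-1/2})$ under the tuning condition of their Theorem 3, so we omit it.

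Put
$$a_m(\xi)=\begin{cases}1,&0\le \xi\le m,\\ (m/\xi)^{p}\log(e\xi/m),&\xi>m.\end{cases}$$
This function is nonincreasing, while $\xi^pa_m(\xi)$ is nondecreasing.

**Theorem 1.** *Under (C1) and (C2), $\lambda_j\asymp a_m(j)$, uniformly in $j\ge1$ and $m\ge r+1$.*

**Theorem 2.** *Under (C1), for fixed $m\ge r+1$,*
$$\lim_{j\to\infty}\frac{j^{r+1}\lambda_j}{\log j}=\frac{2^r(2r-1)}{r\pi^2}\,m(m-1)\cdots(m-r).$$

The leading term comes from subjects with $r$ visits within a distance of order $1/j$ and one further visit at an intermediate distance. Each dyadic range of that distance contributes equally, which produces the logarithm. No choice of a bounded visit density, however unbalanced, changes the constant.

The next result describes how well $A\mu$ determines $\mu$.

**Theorem 3.** *Let $\alpha\ge r$, $0\le\nu<\alpha$ and $K\ge1$.*

*(i) Assume (C1) and (C2). If $\nu>(r-1)/2$ or $K\le m$, then every $x\in H^\alpha$ satisfies*
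$$\|x\|_\nu\le CK^\nu\Big\{K^{-\alpha}\|x\|_\alpha+\frac{\|Ax\|}{a_m(K)}\Big\}. \tag{2}$$

*(ii) Assume (C1), (C2), $r=2$ and that $f$ is Lipschitz. Then (2) holds for $\nu=0$ and all $K$, with $C$ replaced by $C'(\log eK)^{2\alpha}$. The constant $C'$ may also depend on $m$ and the Lipschitz constant.*

*(iii) For any joint law of the $m$ visits and any integer $J\ge1$, there is a function $\delta$ with*
$$\|\delta\|_\alpha=1,\qquad \|\delta\|_\nu\ge cJ^{\nu-\alpha},\qquad \|A\delta\|\le CJ^{-\alpha}\lambda_J .$$

By Theorem 1 and part (iii) with $J=\lceil K\rceil$, inequality (2) is sharp up to its constant.

## 3. Hypothesis Tests for Mean Curves

Consider two independent groups of sizes $n_1,n_2\ge2$, with means $\mu_1,\mu_2$ and the same visit law. Let $\bar Y_1,\bar Y_2$ be their averaged interpolants. The statistic of [1] for $H_0:\mu_1=\mu_2$ is
$$T_n=N\|\bar Y_1-\bar Y_2\|^2,\qquad N=\frac{n_1n_2}{n_1+n_2}.$$

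### 3.1. Testing Equality without a Mesh Condition

**Theorem 4.** *Assume (C1)–(C3) in both groups. Fix $m\ge r+1$ and the two populations. Let $N\to\infty$ and $n_1/(n_1+n_2)\to\theta\in(0,1)$.*

*(i) Under $H_0$, $T_n\xrightarrow{D}\sum_j\gamma_jZ_j^2$. Here, the $Z_j$ are i.i.d. standard normal, the $\gamma_j$ are the eigenvalues of $(1-\theta)\Gamma_1+\theta\Gamma_2$, and $\Gamma_k$ is the covariance operator of an interpolated curve in group $k$.*

*(ii) If $\mu_1\ne\mu_2$, then $T_n/N\to\|A(\mu_1-\mu_2)\|^2>0$ in probability.*

Thus, three visits make the cubic spline test consistent, although neither mean need be estimated consistently.

### 3.2. The Detection Boundary

Now, $m$ may vary arbitrarily with $N$. Fix $\alpha\ge r$ and $0\le\nu<\alpha$. Let $K\ge1$ solve $K^{-\alpha}a_m(K)=N^{-1/2}$, and put $\rho_\nu=K^{\nu-\alpha}$. With $z=N^{1/2}m^{-\alpha}$,
$$\rho_\nu\asymp\begin{cases}N^{-(\alpha-\nu)/(2\alpha)},&z\le1,\\[2pt] m^{\nu-\alpha}\{z\log(ez)\}^{-(\alpha-\nu)/(\alpha+r+1)},&z>1.\end{cases} \tag{3}$$

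**Theorem 5.** *Assume (C1)–(C3) in both groups.*

*(i) There is a function $\delta$, not depending on the laws of the curves, with $\|\delta\|_\alpha=1$ and $\|\delta\|_\nu\ge c\rho_\nu$, such that adding $\epsilon\delta$ to every curve of the first group changes $\sqrt{T_n}$ by at most $C|\epsilon|$ in root mean square.*

*(ii) Under $H_0$, $ET_n\le CM$. Suppose that $\nu>(r-1)/2$ or $m\ge N^{1/(2\alpha)}$. If $\|\mu_1-\mu_2\|_\alpha\le1$ and $\|\mu_1-\mu_2\|_\nu\ge L\rho_\nu$ with $L\ge C$, then*
$$P(T_n\le cL^2)\le CM/L^2 .$$

*(iii) For $r=2$, fixed $m$ and Lipschitz $f$, the conclusion of (ii) holds for $\nu=0$ with $\rho_0$ replaced by $\rho_0(\log eN)^{2\alpha}$. The constants may then depend on $m$ and the Lipschitz constant.*

*(iv) Without (C1) and (C2), for any joint law of the $m$ visits, part (i) holds with $\rho_\nu$ replaced by $(m^2N)^{-(\alpha-\nu)/(2\alpha+2)}$.*

Better calibration cannot overcome (i). For example, let every curve be a standard normal constant, so that $\sqrt{T_n}$ is exactly half-normal. For every critical value and every $s>0$, the power against $\epsilon\delta$ exceeds the level by at most $C(s+\epsilon^2/s^2)$. The excess is therefore $O(|\epsilon|^{2/3})$, uniformly in $N$ and $m$.

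Part (ii) applies to the usual plug-in critical value. By Markov's inequality, that value is at most the trace of the estimated covariance divided by the nominal level, so it is bounded in probability by (1). Hence, $\rho_\nu$ is the exact separation rate of the test in the range covered by (ii). In particular, uniform detection at $L_2$ distance of order $N^{-1/2}$ holds when $m\ge N^{1/(2\alpha)}$ and fails when $m=o(N^{1/(2\alpha)})$.

## 4. Numerical Illustration

Table 1 evaluates the formulas for fixed $m$ and $\alpha=r$. No simulation is involved. We write $(m)_p=m(m-1)\cdots(m-p+1)$.

**Table 1.** Eigenvalues and undetected distances under (C1) and (C2).

| Spline | Asymptotic value of $\lambda_j$ | Order of ridge formula | Order of $\rho_0$ |
|---|---|---|---|
| Linear | $2\pi^{-2}(m)_2\,j^{-2}\log j$ | $j^{-2}$ | $(N\log^2N)^{-1/6}$ |
| Cubic | $6\pi^{-2}(m)_3\,j^{-3}\log j$ | $j^{-4}$ | $(N\log^2N)^{-1/5}$ |
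| Quintic | $\frac{40}{3}\pi^{-2}(m)_4\,j^{-4}\log j$ | $j^{-6}$ | $(N\log^2N)^{-3/14}$ |

Take $r=\alpha=2$, as in [1]. For $3\le m\le N^{1/4}$, the exact separation rate in $H^1$, which also measures differences in growth velocity, is
$$\{m^6N\log^2(eN/m^4)\}^{-1/10}.$$
In $L_2$, for fixed $m$ and Lipschitz $f$, the exponent of $N$ is $1/5$. By Theorem 5(iv), no schedule with a fixed number of visits raises it above $1/3$. For comparison, the classical exponent for detecting an $H^2$ signal in Gaussian white noise is $4/9$ [16].

## 5. Concluding Remarks

Under (C1)–(C3) and a common visit law, the mesh condition can be removed from the two-sample theorem of [1]. The cost is a loss of power, measured by (3).

The positive results on testing exclude independent measurement errors. The lower bounds remain valid with additive errors, since their proof uses only the linearity of interpolation. When $m<N^{1/(2\alpha)}$ and $\nu\le(r-1)/2$, we match the lower bound only in the case of Theorem 5(iii), and there only up to logarithms.

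## Appendix A

We first state the standard facts that we use; see ([13], Chapters 2 and 4–6).

For $t=(t_0<\dots<t_r)$, put $h=t_r-t_0$. The B-spline $M_t$ is a probability density on $[t_0,t_r]$, bounded by $r/h$. The divided difference satisfies $x[t]=\langle M_t,x^{(r)}\rangle/r!$. In particular, $1/h\le\|M_t\|^2\le r/h$. Put $e_t=M_t/\|M_t\|$. By de Boor's theorem, for any knot sequence, the Gram matrix of the $e_t$ on consecutive knots has its spectrum in an interval $[c,C]$ depending only on $r$. Taking expectations under (C1) gives
$$\langle\Pi v,v\rangle\asymp(m)_p\int_{0<t_0<\dots<t_r<1}|\langle e_t,v\rangle|^2\Big(1-\int_{t_0}^{t_r}f\Big)^{m-p}\prod_{i=0}^rf(t_i)\,dt. \tag{A1}$$
Write $D(x,y)=\langle\Pi x^{(r)},y^{(r)}\rangle$ and $D(x)=D_m(x)=D(x,x)=E\|(S_Ux)^{(r)}\|^2$. By (A1), $D_{m+1}\lesssim D_m$.

Let $\omega_k(x,g)=\sup_{0<s\le g}\|\Delta_s^kx\|_{L_2[0,1-ks]}$. Then $\omega_k(x,bg)\le(1+b)^k\omega_k(x,g)$ and $\omega_k(x,g)\le g^k\|x^{(k)}\|$. Moreover,
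$$\omega_1(x,g)\asymp\inf_y\{\|x-y\|+g\|y'\|\},\qquad \omega_1(x,g)\lesssim g\Big(\|x\|+\int_g^1\frac{\omega_k(x,s)}{s^2}ds\Big)\quad(k\ge2).$$
The second bound is Marchaud's inequality. For $0<\nu<r$,
$$\|x\|_\nu^2\asymp\|x\|^2+\int_0^1g^{-2\nu-1}\omega_r(x,g)^2dg .$$
We also use the interpolation inequality $\|x\|_{(1-\theta)s+\theta s'}\lesssim\|x\|_s^{1-\theta}\|x\|_{s'}^\theta$.

Let $\phi_k(t)=e^{2\pi ikt}$. For a positive trace class operator $X$, Ky Fan's maximum principle gives
$$\lambda_{3J+1}(X)\le\frac1J\sum_{j>2J+1}\lambda_j(X)\le\frac1J\sum_{|k|>J}\langle X\phi_k,\phi_k\rangle. \tag{A2}$$

Finally, fix a smooth function $\chi$ that is positive on $(1/2,1)$ and zero elsewhere. Let $V_J$ be the span of $\chi(J\cdot-k)$, $0\le k<J$. For $x\in V_J$ and $s\ge0$,
$$\|x\|_s\asymp J^s\|x\|,\qquad\|x^{(r)}\|\asymp J^r\|x\|,\qquad\omega_r(x,1/J)\gtrsim\|x\|. \tag{A3}$$
The integer orders follow by scaling, and the fractional orders by interpolation. For the last bound, take step $1/(2rJ)$ on the initial segment of that length in each cell. Only one term of the difference is then nonzero.

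With $\hat v(\xi)=\int v(t)e^{i\xi t}dt$, define
$$\Phi(z)=\int_{0<s_1<\dots<s_{r-1}<1}|\hat e_{(0,s,1)}(z)|^2ds,$$
with no integration when $r=1$. By scaling, for fixed $t_0$ and $h$,
$$\int|\hat e_t(\xi)|^2dt_1\cdots dt_{r-1}=h^r\Phi(\xi h). \tag{A4}$$

**Lemma A1.** *We have $\Phi(z)\lesssim\min(1,|z|^{-p})$ and, as $\xi\to\infty$,*
$$\int_0^1h^r\Phi(\xi h)\,dh\sim C_r\frac{\log\xi}{\xi^p},\qquad C_r=\frac{2(2r-1)(2\pi)^{r-1}}r .$$

**Proof.** Clearly, $\Phi$ is even and at most 1. The integral equals $\xi^{-p}\int_0^\xi z^r\Phi(z)dz$. For $r=1$, both claims follow from $\Phi(z)=2(1-\cos z)/z^2$. For $r\ge2$, it suffices to show that $z^p\Phi(z)\to C_r$.

Put $E_z(t)=e^{izt}$. The recursion for divided differences gives
$$z^p\Phi(z)=(r!)^2\int\frac{z^{1-r}\,|E_z[s,1]-E_z[0,s]|^2}{\|M_{(0,s,1)}\|^2}\,ds .$$
By the Hermite–Genocchi formula, $y\mapsto E_1[0,y]$ is, up to a factor of modulus one, the Fourier transform of the indicator of the standard simplex in $\mathbb R^{r-1}$. Its squared $L_2$ norm is therefore $(2\pi)^{r-1}/(r-1)!$. The modulus of this divided difference is symmetric and translation invariant in its $r$ knots. Hence, each of their $r!$ orderings carries the same mass,
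$$w=\frac{(2\pi)^{r-1}}{(r-1)!\,r!}.$$

Since $E_z[0,s]=z^{r-1}E_1[0,zs]$, the measure $z^{1-r}|E_z[0,s]|^2ds$ on the ordered simplex converges weakly to mass $w$ at $(0,\dots,0)$. By reflection, the measure formed from $E_z[s,1]$ converges to mass $w$ at $(1,\dots,1)$. These points differ, so the cross term tends to zero by the Cauchy–Schwarz inequality. At the two points, $M_{(0,s,1)}$ converges boundedly almost everywhere to $r(1-t)^{r-1}$ and $rt^{r-1}$. Both have squared norm $r^2/(2r-1)$. The limit is thus $2w(r!)^2(2r-1)/r^2=C_r$. □

**Lemma A2.** *Assume (C1) and (C2). Let $x\in H^r$, and extend $v\in L_2[0,1]$ by zero. Then:*

*(a) $\langle\Pi v,v\rangle\lesssim\int a_m(|\xi|)|\hat v(\xi)|^2d\xi$ and $\langle\Pi\phi_k,\phi_k\rangle\lesssim a_m(|k|)$;*

*(b) $\omega_r(x,g)^2\lesssim g^{2r}D(x)/a_m(1/g)$ for $0<g\le1$;*

*(c) $\|x-Ax\|^2\lesssim m^{-2r}D(x)$.*

**Proof.** (a) The weight in (A1), including $(m)_p$, is at most $Cm^pe^{-b_0mh}$. By Lemma A1,
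$$m^p\int_0^\infty h^re^{-b_0mh}\Phi(\xi h)\,dh\lesssim a_m(|\xi|).$$
For the first claim, extend the integral in (A1) to all ordered real knots, apply Plancherel's identity in $t_0$, and use (A4). For the second, use (A4) and integrate $t_0$ over $[0,1]$.

(b) Put $h_0=1/(4b_1m)$. The weight in (A1) is at least $cm^p$ when $h\le2h_0$. Let $I\subset[0,1]$ be an interval of length $\ell\le h_0/4$. Take $s_0,\dots,s_{r-1}\in I$, and take $s_r$ at distance $y\in[\ell,h_0]$ from $I$, on a side with enough room. These knots have diameter between $y$ and $2y$.

Let $q$ be the polynomial of degree below $r$ that interpolates $x$ at $s_1,\dots,s_r$. Newton's formula gives $|x(s_0)-q(s_0)|\le2y\ell^{r-1}|x[s]|$. Therefore,
$$\langle e_s,x^{(r)}\rangle^2\gtrsim y^{-1}\ell^{2-2r}|x(s_0)-q(s_0)|^2 .$$
Integrate first in $s_0$ and then in the other knots. The contribution to (A1) is at least $cm^p\ell^{1-r}\log(h_0/\ell)\,d_I^2$, where $d_I$ is the $L_2(I)$ distance from $x$ to the polynomials of degree below $r$.

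For $g\le g_0:=h_0/(8r)$, take $\ell=2rg$. Choose a family of such intervals with bounded overlap, so that every subinterval of length $rg$ lies in one of them. Then $\omega_r(x,g)^2\lesssim\sum_Id_I^2$. Since $s_0\in I$, the regions of integration also have bounded overlap, and (b) follows. For $g>g_0$, use $\omega_r(x,g)\lesssim(g/g_0)^r\omega_r(x,g_0)$.

(c) Let $I(t)$ extend from $t$ to the $(r+1)$th visit on each side, or to the boundary if there is no such visit. Let $\ell(t)$ be its length. Binomial tail bounds and (C2) give $E\ell(t)^k\lesssim m^{-k}$ for $k\le2r$, uniformly in $t$.

The function $w=S_{U\cup\{t\}}x-S_Ux$ has at least $r$ zeros in $I(t)$, and $w(t)=x(t)-S_Ux(t)$. By Rolle's theorem, $|w(t)|\le\ell(t)^{r-1/2}\|w^{(r)}\|_{L_2(I(t))}$. The Cauchy–Schwarz inequality yields
$$|x(t)-Ax(t)|^2\lesssim m^{1-2r}E\|(S_{U\cup\{t\}}x)^{(r)}\|^2_{L_2(I(t))}+m^{-2r}E\frac{\|(S_Ux)^{(r)}\|^2_{L_2(I(t))}}{\ell(t)} .$$
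Integrate in $t$. In the first term, use $dt\le f(t)dt/b_0$ and regard $t$ as visit number $m+1$. The intervals attached to the $m+1$ visits have bounded overlap, so exchangeability bounds this term by $Cm^{-2r}D_{m+1}(x)$. In the second term, $I(t)$ is constant on each gap and contains that gap. Bounded overlap gives the bound $Cm^{-2r}D_m(x)$. Finally, $D_{m+1}\lesssim D_m$. □

**Proof of Theorem 1.** For $J\ge m$, we have $\sum_{|k|>J}a_m(|k|)\lesssim Ja_m(J)$. Lemma A2(a) and (A2) give the upper bound for $j\ge3m+1$. For smaller $j$, use $\lambda_j\le1$.

By (A3) and Lemma A2(b), $D(x)\gtrsim a_m(j)\|x^{(r)}\|^2$ on the $j$-dimensional space $V_j$. The min–max principle gives the lower bound. □

**Proof of Theorem 2.** In this proof, constants may depend on $m$, but not on $b_0$. For a compact operator with singular values $s_j(X)$, put
$$|X|_*=\limsup_j\,j^ps_j(X)/\log j .$$
The inequality $s_{j+k-1}(X+X')\le s_j(X)+s_k(X')$ has two consequences. First, $|X+X'|_*\le2^p(|X|_*+|X'|_*)$. Second, if $s_j(X_q)\sim cj^{-p}\log j$ for each $q$, with the same $c$, and $|X-X_q|_*\to0$, then $X$ obeys the same law. For the latter, take $k=\lceil\epsilon j\rceil$ in both directions, and let $j\to\infty$, $q\to\infty$ and $\epsilon\to0$, in that order. Also, $-X'\le X\le X'$ implies $s_{2j-1}(X)\le s_j(X')$, and hence $|X|_*\lesssim|X'|_*$.

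*Step 1: operators on the circle.* Allow ordered knots with $t_0\in[0,1)$ and $h<1$, and wrap $e_t$ modulo 1. For a bounded weight $W$, set
$$B[W]=\int W(t)\,e_t\otimes e_t\,dt .$$
The operator $B[1]$ commutes with rotations. By (A4), its eigenvalue at $\phi_k$ is $\int_0^1h^r\Phi(2\pi kh)dh$. Counting both signs of $k$, Lemma A1 gives
$$\lambda_j(B[1])\sim C_r(\pi j)^{-p}\log j. \tag{A5}$$
For a periodic function $g\ge0$, the diagonal Fourier entries of $B[g(t_i)]$ are $\int_0^1g$ times those of $B[1]$. Those of $B[h]$ are $O(|k|^{-p})$. Thus, (A2) implies
$$|B[g(t_i)]|_*\lesssim\int_0^1g,\qquad|B[h]|_*=0. \tag{A6}$$
For every $\eta>0$, we have $\mathbf 1\{t_r>1\}\le\mathbf 1\{t_0>1-\eta\}+h/\eta$. Hence, $B_0=B[\mathbf 1\{t_r\le1\}]$ also satisfies (A5).

*Step 2: the visit density.* Put $W_f=\mathbf 1\{t_r\le1\}\prod_if(t_i)$. Divide $[0,1]$ into $q$ equal cells with probabilities $\pi_1,\dots,\pi_q$, and let $f_q=q\pi_k$ on cell $k$. Let $W_q=(q\pi_k)^p$ if all knots lie in cell $k$, and let $W_q=0$ otherwise.

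By rescaling the cells, $B[W_q]$ is unitarily equivalent to $\bigoplus_k\pi_k^pB_0$. The eigenvalue counting function $\mathcal N$ of $B_0$ is regularly varying at zero with index $-1/p$. Therefore,
$$\sum_{k:\pi_k>0}\mathcal N(\lambda/\pi_k^p)\sim\Big(\sum_k\pi_k\Big)\mathcal N(\lambda)=\mathcal N(\lambda),$$
so $B[W_q]$ satisfies (A5). If $G_\eta$ is the $\eta$-neighborhood of the cell endpoints, then
$$|W_f-W_q|\lesssim\sum_i|f-f_q|(t_i)+\mathbf 1\{t_0\in G_\eta\}+h/\eta .$$
Applying (A6) and letting $\eta\to0$ gives $|B[W_f]-B[W_q]|_*\lesssim\int|f-f_q|$, which tends to zero. Thus, $B[W_f]$ satisfies (A5).

*Step 3: interactions between B-splines.* For each set $I$ of $p$ visits, write $e_I$ for its normalized B-spline and $h_I$ for its diameter. Fix $R\ge1$. Call $I$ *isolated* if no other visit is within $Rh_I$ of its convex hull. An isolated set is consecutive. If $I$ is isolated and the support of another $e_{I'}$ overlaps that of $e_I$, then $h_{I'}\ge Rh_I$, so
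$$0\le\langle e_I,e_{I'}\rangle\le r(h_I/h_{I'})^{1/2}\le rR^{-1/2}.$$

Let $G$ be the Gram matrix for consecutive sets. Obtain $G_0$ by setting to zero the off-diagonal entries in isolated rows and columns. It is the direct sum of an identity matrix and a principal submatrix of $G$. Hence, $\|G_0^{-1}\|\lesssim1$ and $\|G^{-1}-G_0^{-1}\|\lesssim R^{-1/2}$.

Put $c_I=\langle e_I,v\rangle$, and let $\mathbf c$ collect these numbers for consecutive sets. Since $\|P_Uv\|^2=\mathbf c'G^{-1}\mathbf c$,
$$\Big|\|P_Uv\|^2-\sum_{\text{all }I}c_I^2\Big|\lesssim R^{-1/2}\sum_{\text{all }I}c_I^2+\sum_{I\text{ not isolated}}c_I^2 .$$
Given its own visits, a fixed index set fails to be isolated with probability at most $mb_1(2R+1)h_I$. Taking expectations,
$$\pm\big(\Pi-(m)_pB[W_f]\big)\le C\big(R^{-1/2}B[1]+R\,B[h]\big).$$
By (A6), letting $R\to\infty$ gives $|\Pi-(m)_pB[W_f]|_*=0$. The theorem follows because $C_r\pi^{-p}=2^r(2r-1)/(r\pi^2)$. □

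**Proof of Theorem 3.** Write $a=a_m(K)$. For (i) and (ii), first take $\alpha=r$. By homogeneity, we may assume that $\|x\|_r\le1$ and $\|Ax\|\le K^{-r}a$. We claim that
$$D(x)\lesssim a,\qquad|D(x,y)|\lesssim a\|y^{(r)}\|\quad(y\in H^r). \tag{A7}$$

Put $v=y^{(r)}$ and divide $[0,1]$ into $\lceil K\rceil$ equal cells. In each cell, match the moments of $v$ of orders $0,\dots,r-1$ by rescaled copies of $r$ fixed smooth functions supported in its interior. This gives $v_1$ with $\|v_1\|\lesssim\|v\|$ and $\|v_1^{(r)}\|\lesssim K^r\|v\|$. The remainder $v_2=v-v_1$ equals $V^{(r)}$ for some $V\in H^r(\mathbb R)$ supported in $[0,1]$, with $\|V\|\lesssim K^{-r}\|v\|$.

Since $p\le2r$, we have $a_m(|\xi|)\le a\{1+(K/|\xi|)^{2r}\}$. Lemma A2(a) then gives $\langle\Pi v_2,v_2\rangle\lesssim a\|v\|^2$. Integrating by parts against $v_1$ and applying the Cauchy–Schwarz inequality to $v_2$, we obtain
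$$|D(x,y)|\lesssim\{K^r\|Ax\|+(aD(x))^{1/2}\}\|v\| .$$
Taking $y=x$ proves the first claim in (A7), and the second follows.

(i) By Lemma A2(c), $\|x\|\lesssim K^{-r}a+m^{-r}a^{1/2}$. If $K\le m$, this proves (2) for $\nu=0$, and interpolation gives all $\nu<r$.

Now let $K>m$ and $(r-1)/2<\nu<r$. The preceding bound, Lemma A2(b) and (A7) give
$$\omega_r(x,g)^2\lesssim\begin{cases}g^{2r},&g\le1/K,\\ g^{2r}(Kg)^{-p}\log(eKg),&1/K<g\le1/m,\\ m^{-2r}a,&g>1/m.\end{cases}$$
Integrate against $g^{-2\nu-1}dg$. Since $0<2r-2\nu<p$, each range contributes at most $CK^{2\nu-2r}$, and so does $\|x\|^2$. This proves (2) for $\alpha=r$.

For $\alpha>r$ and $\nu<r$, the interpolation and Young inequalities give
$$\|x\|_r\le\epsilon K^{r-\nu}\|x\|_\nu+C\epsilon^{-(\alpha-r)/(r-\nu)}K^{r-\alpha}\|x\|_\alpha. \tag{A8}$$
Insert this into the case already proved, and absorb the first term by taking $\epsilon$ small. Orders $r\le\nu<\alpha$ follow by interpolation with $\|x\|_\alpha$.

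(ii) Constants may now depend on $m$ and the Lipschitz constant. It suffices to consider $K\ge4$. Put $L(g)=\log(e/g)$, so that $a\asymp K^{-3}L(1/K)$.

We first bound $A$ on rough functions. The spline $S_Uy$ differs from the line through two of its data points by at most $\|(S_Uy)''\|$. By de Boor's theorem and the recursion for divided differences,
$$\|(S_Uy)''\|\lesssim\sum_{i,j,k\text{ distinct}}|y[U_i,U_j]|\,|U_k-U_i|^{-1/2}.$$
Taking expectations, first over $U_k$, gives $\|Ay\|\lesssim\|y\|+\int_0^1\omega_1(y,s)s^{-1}ds$. Lemma A2(b) and Marchaud's inequality give $\omega_1(y,s)\lesssim s^{1/2}(\|y\|+D(y)^{1/2})$. Splitting the integral at $g^2$ yields
$$\|Ay\|\lesssim L(g)\|y\|+gD(y)^{1/2}. \tag{A9}$$

Fix $\varphi$ with $\|\varphi\|=1$. Put
$$\Lambda(y)=\langle y-Ay,\varphi\rangle,\qquad\tilde D(y)=D(y)+a\|y''\|^2 .$$
By Lemma A2(c), $|\Lambda(y)|\lesssim\tilde D(y)^{1/2}$. The Riesz theorem on $H^2$ modulo linear functions provides $\psi$ with $\tilde D(\psi,\cdot)=\Lambda$ and $\tilde D(\psi)\lesssim1$. Both $\|\psi-A\psi\|$ and $\|(A\psi)''\|\le D(\psi)^{1/2}$ are bounded. After subtracting a linear function, we may therefore assume that $\|\psi\|\lesssim1$.

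We bound $\|\psi''\|$ by the comparison argument of [15]. For $0<g\le1/4$, let $\tau_i(t)=ig+(1-g)t$, $i=0,1$. Natural interpolation commutes with affine maps, and the density of $\tau_i(U_1)$ is at most $(1+Cg)f$. Hence, $\tilde D(\psi\circ\tau_i)\le(1+Cg)\tilde D(\psi)$.

Put $y_i=\psi\circ\tau_i-\psi$ and $Q(g)=1+\omega_1(\psi,g)/g$. Then $D(y_i)\lesssim1$. The variational characterization of $\omega_1$ gives $\|y_i\|\lesssim\omega_1(\psi,g)$. By (A9),
$$\tilde D(y_i)=\tilde D(\psi\circ\tau_i)-\tilde D(\psi)-2\Lambda(y_i)\lesssim gL(g)Q(g).$$
The same bound holds for $y_1-y_0=(\Delta_g\psi)\circ\tau_0$. Apply Lemma A2(b) to this function with step $g/(1-g)$, and also use the second term of $\tilde D$. This gives
$$\omega_3(\psi,g)^2\lesssim g^2L(g)Q(g),\qquad a\,\omega_1(\psi'',g)^2\lesssim gL(g)Q(g). \tag{A10}$$
More precisely, the argument bounds the differences of step exactly $g$. The first right-hand side is increasing in $g$, so it bounds the modulus. For the second inequality, we use only its version for step exactly $g$ until $Q$ has been bounded.

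For $s\ge g$, we have $Q(s)\le2Q(g)$. Marchaud's inequality and the first bound in (A10) now give $Q(g)\lesssim L(g)^{3/2}Q(g)^{1/2}$. Thus, $Q(g)\lesssim L(g)^3$. Since $sL(s)^4\lesssim gL(g)^4$ for $s\le g$, we conclude that
$$\omega_1(\psi,g)\lesssim gL(g)^3,\qquad a\,\omega_1(\psi'',g)^2\lesssim gL(g)^4 .$$

The quotient $g^{-2}\Delta_g^2\psi$ is an average of translates of $\psi''$ by at most $2g$. Use forward differences on $[0,1/2]$ and backward differences on $[1/2,1]$. With $g=1/K$,
$$\|\psi''\|\lesssim g^{-2}\omega_1(\psi,g)+\omega_1(\psi'',g)\lesssim K(\log eK)^3 .$$
By (A7), $|\Lambda(x)|=|\tilde D(\psi,x)|\lesssim a\|\psi''\|\lesssim K^{-2}(\log eK)^4$. Taking the supremum over $\varphi$ and adding $\|Ax\|$ proves the case $\alpha=2$. For $\alpha>2$, use (A8) with $\nu=0$ and $\epsilon=c(\log eK)^{-4}$.

(iii) Impose two sets of linear conditions on $\delta\in V_{pJ+1}$. First, $\delta^{(r)}$ is orthogonal to the first $J$ eigenvectors of $\Pi$. Second, $A\delta$ is orthogonal to polynomials of degree below $r$ on each of $J$ equal cells. There are $pJ$ conditions, so a nonzero solution exists. Local polynomial approximation and (A3) give
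$$\|A\delta\|\lesssim J^{-r}\|\Pi\delta^{(r)}\|\le J^{-r}\lambda_J\|\delta^{(r)}\|\lesssim\lambda_J\|\delta\| .$$
Normalize so that $\|\delta\|_\alpha=1$, and apply (A3) again. □

**Proof of Theorem 4.** An interpolated curve in group $k$ has mean $A\mu_k$ and, by (1), a finite second moment. The central limit theorem in $L_2$ gives (i). The law of large numbers gives the limit in (ii). If $Ax=0$, then $D(x)=0$, and Lemma A2(c) gives $x=0$. Hence, the limit is positive. □

**Proof of Theorem 5.** By the triangle inequality, adding $\epsilon\delta$ changes $\sqrt{T_n}$ by at most $|\epsilon|\sqrt N$ times the norm of an average of $n_1$ independent copies of $S_U\delta$. By (1) and $N\le n_1$, the mean square of this change is at most
$$\epsilon^2\big(N\|A\delta\|^2+C\|\delta\|_r^2\big).$$
For (i), use Theorem 3(iii) with $J=\lceil K\rceil$, together with Theorem 1. For (iv), take $J=\lceil(m\sqrt N)^{1/(\alpha+1)}\rceil$ and use $\lambda_J\le\operatorname{tr}\Pi/J\le m/J$.

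For (ii), put $x=\mu_1-\mu_2$. By (1),
$$N\,E\|\bar Y_1-\bar Y_2-Ax\|^2\le CM .$$
This gives the bound under $H_0$. The condition $m\ge N^{1/(2\alpha)}$ is equivalent to $K\le m$, so Theorem 3(i) applies in both stated cases. It yields
$$L\rho_\nu\le C\rho_\nu(1+\sqrt N\|Ax\|).$$
Thus, $\sqrt N\|Ax\|\ge cL$ for large $L$, and Chebyshev's inequality proves (ii). Part (iii) follows in the same way from Theorem 3(ii). □
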